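\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title{Distributed Optimization ``Over-the-Air'' Without Interior Points:
Exact Conditions for Almost Sure Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
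\maketitle

\begin{abstract}
This paper determines when the distributed adaptive projected subgradient
method of Agrawal, Cavalcante, Yukawa and Sta\'nczak converges over noisy,
time-varying links. The existing guarantees require a solution set with an
interior point and an expected graph that is well connected at every
iteration. We keep the algorithm and replace these requirements by necessary
and sufficient conditions. Fix the step sizes, the expected weights and a
closed convex set $S\subsetneq\R^M$ of common solutions, and let the local
operators be of projection type. The agents converge almost surely to a common
point, on every problem solved by $S$, if and only if the step sizes are
square summable, the flows across each cut of the network are approximately
reciprocal and have infinite sum, and $\dim S\ge M-1$. The limit is always a
solution exactly when, in addition, $S$ has an interior point or is a
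hyperplane. For $\dim S\le M-2$ even consensus can fail, contrary to an
earlier claim. We also prove that the dimension condition can be dropped
altogether if the local problems are stationary in time or take finitely many
values. As an application, over-the-air estimation from dependent data is shown
to be strongly consistent, with unequal transmit powers and links that may
vanish for arbitrarily long periods.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{gents} that estimate a common parameter over a wireless
network face two kinds of change. New measurements keep altering their local
problems, and mobility and fading keep altering their links. Over-the-air
computation (OTA-C) makes the exchange of estimates cheap, but each exchange
adds noise, so neighbors must be given a weight that tends to zero. It is then
not obvious that this weakening coupling can hold together agents whose local
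updates do not weaken.

\subsection{Dynamic problems and the interior-point assumption}
The adaptive projected subgradient method (APSM) \cite{YO,SYO} processes an
infinite sequence of convex problems that have a common solution. Cavalcante
and Sta\'nczak \cite{CS} combined it with noisy consensus. Agrawal, Cavalcante,
Yukawa and Sta\'nczak \cite{ACYS} extended that scheme to OTA-C and to
perturbed (superiorized) iterations. Their Theorem~1 gives almost sure
convergence to a common solution if the solution set has an interior point,
the transmitted vectors are bounded, and the expected weight matrices are
doubly stochastic with a uniform spectral gap. The sequel \cite{ACS}, which
contains the strongest guarantee we know of for this scheme, admits unbalanced
graphs. It still requires an interior point, strong connectivity at every
iteration, and a uniform lower bound on the nonzero weights.

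The interior-point assumption excludes the case of most interest in
estimation. If the data identify the parameter, the solution set is a single
point.

\subsection{Summary of contributions}
Theorem~\ref{thm:main} proves convergence of the unmodified scheme under weaker
hypotheses on both the network and the problem. The expected graph may be
unbalanced and disconnected at every iteration, with no lower bound on its
weights and no bound on the time between contacts. Boundedness of the iterates
is a conclusion. The interior point is replaced by any one of four conditions,
which can be chosen separately for each cost and each constraint. One of them
holds for all stationary data, with no independence, mixing or error-bound
assumption, and it places no restriction on the dimension of the solution set.

Theorem~\ref{thm:exact} is the converse. It characterizes the step sizes,
networks and sets of common solutions for which convergence, and convergence
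to a solution, are guaranteed. Proposition~\ref{prop:fail} shows that below
the dimension threshold the agents may fail to agree on any network, even
without noise. Thus the lower limit in \cite[Theorem~1(ii)]{ACYS} cannot be
replaced by a limit, although \cite[Theorem~1(ii)]{ACS} asserts that it can.

The main step of the proof is a trapping argument. We measure the distance
from the iterates to one of their own accumulation points, at which the agents
need not agree. Near that point, communication between agents that disagree is
paid for by a finite budget of dissipated energy. The iterates therefore
converge, and agreement is deduced only afterwards.

\subsection{Related existing studies}
For a single agent without noise, the role of codimension one is known from
\cite{YO} and from the results and examples on Fej\'er monotone sequences in
\cite{BDM}. The finite-length estimate under an interior point is classical
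\cite[Ch.~5]{BC}, and our identification of the limit uses the convexity
argument of \cite{YO}. Trapping at an accumulation point is familiar for
finite families of paracontractions \cite{EKN}. The accumulation point we
select is a statistical cluster point in the sense of \cite{Fridy}.

The network conditions come from the theory of linear averaging. Infinite flow
and the weighted quadratic Lyapunov function are due to Touri and Nedi\'c
\cite{TN1,TN2}, and the latter is used for constrained problems in
\cite{NL,ACS}. Approximate reciprocity, which relaxes cut balance \cite{HT},
is due to Parasnis, Franceschetti and Touri \cite{PFT}. Sufficient conditions
for computing a common fixed point of time-invariant operators over noiseless
links are given in \cite{FM} and, under reciprocity, in \cite{PCC}. Fixed
constraints with noisy links are treated in \cite{SN}, and independently
sampled constraints with noiseless links in \cite{LN}. These studies do not
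cover arbitrarily varying problems over noisy links.

\medskip
Sections~\ref{sec:prelim} and~\ref{sec:prob} fix the notation and the problem.
Section~\ref{sec:alg} states the main results, and Sections~\ref{sec:ota}
and~\ref{sec:app} apply them to OTA-C and to estimation. All proofs are in
Section~\ref{sec:suppl}.

\section{Notations and Preliminaries}\label{sec:prelim}
The set $\N$ includes zero, norms are Euclidean, and $[a]_+:=\max(a,0)$. The
$m$th coordinate of $\bm x\in\R^M$ is $x^{(m)}$. For a nonempty closed convex
set $Z$, we write $\mathsf P_Z$ for the projection onto $Z$, $d(\cdot,Z)$ for
the distance to $Z$, and $\dim Z$ for the dimension of its affine hull. A map
$\mathsf T:\R^M\to\R^M$ is \emph{quasi-nonexpansive} if
$\norm{\mathsf T\bm v-\bm x}\le\norm{\bm v-\bm x}$ for all $\bm v$ and all
fixed points $\bm x$. A matrix is \emph{stochastic} if it is nonnegative with
unit row sums. The \emph{upper density} of $\cI\subset\N$ is
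$\overline{\operatorname{dens}}\,\cI:=\limsup_n|\cI\cap[0,n)|/n$.
Stationarity is meant in the strict sense.

\begin{definition}[Separated and recurrent sequences]\label{def:sets}
A sequence $(Z_i)_{i\in\N}$ of nonempty closed convex subsets of $\R^M$ is

(i) \emph{separated} if, for each $\bm x$, the nonzero terms of
$(d(\bm x,Z_i))_{i\in\N}$ are bounded away from zero;

(ii) \emph{recurrent} if, for each $\bm x$, either $\bm x\in Z_i$ for all large
$i$, or there is $\delta>0$ such that
\begin{equation}\label{eq:rec}
\lim_{L\to\infty}\overline{\operatorname{dens}}\,
\{i: d(\bm x,Z_j)\le\delta\text{ for all }i\le j\le i+L\}=0 .
\end{equation}
\end{definition}

Recurrence is a weak form of persistent excitation: a point that is rejected
infinitely often is rejected by a fixed margin in most long windows.

\begin{lemma}\label{lem:sets}
(i) A sequence that takes finitely many values, or is decreasing, is separated.

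(ii) If the sets $Z_i$ are random and $(d(\bm q,Z_i))_{i\in\N}$ is a stationary
process for each $\bm q\in\R^M$, then $(Z_i)$ is recurrent almost surely (a.s.).
\end{lemma}
\begin{proof}See Section~\ref{apx:sets}.\end{proof}

\section{System and Problem Description}\label{sec:prob}
Let $\cA:=\{1,\dots,N\}$, $N\ge2$, be the set of agents. At time $i$, agent $k$
holds a convex cost $\Theta_{k,i}:\R^M\to[0,\infty)$ and a closed convex
constraint set $\cX_{k,i}$. Both may be random and may depend on past
estimates. Put
\[
\Upsilon_{k,i}:=\{\bm h\in\cX_{k,i}:\Theta_{k,i}(\bm h)=0\},\quad
\Upsilon_i:=\bigcap_{k\in\cA}\Upsilon_{k,i},\quad
\Upsilon^\star:=\bigcap_{i\in\N}\Upsilon_i,\quad
\Upsilon^\circ:=\bigcup_{n\in\N}\bigcap_{i\ge n}\Upsilon_i .
\]
All these sets are convex. As in \cite{ACYS}, the goal is for the agents to
agree on a point of the closure $\Upsilon:=\overline{\Upsilon^\circ}$.

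\begin{assumption}\label{ass:prob}
Almost surely, every $\Upsilon_{k,i}$ is nonempty and $\Upsilon\ne\emptyset$.
\end{assumption}

This is weaker than the condition $\Upsilon^\star\neq\emptyset$ of
\cite{ACYS,ACS}. A vector $\bm a\in\R^{MN}$ is viewed as a stack of blocks
$\bm a_1,\dots,\bm a_N\in\R^M$, and
$\cC:=\{\bm 1_N\otimes\bm x:\bm x\in\R^M\}$ is the consensus subspace.

\section{Algorithm and Main Results}\label{sec:alg}
We study the scheme of \cite{ACYS}. From arbitrary starting points it generates
\begin{subequations}\label{eq:scheme}
\begin{align}
\bm\lambda_{k,i}&=\mathsf T_{k,i}(\bm h_{k,i}-\bm\alpha_{k,i}+\bm e_{k,i}),
\label{eq:local}\\
\bm\psi_{i+1}&=(1-\beta_i)\bm\lambda_i
+\beta_i(\overline{\mathbf P}_i\bm\lambda_i+\bm\eta_i).\label{eq:cons}
\end{align}
\end{subequations}
Here $\bm\psi_i$, $\bm\lambda_i$ and $\bm e_i$ stack the estimates
$\bm h_{k,i}$, the transmitted vectors $\bm\lambda_{k,i}$ and the
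perturbations $\bm e_{k,i}$. The step sizes $\beta_i\in(0,1]$ are
deterministic, and $\bm\eta_i$ is the communication error. For a subgradient
$\Theta'_{k,i}\in\partial\Theta_{k,i}(\bm h_{k,i})$ and $\mu_{k,i}\in(0,2)$,
\[
\bm\alpha_{k,i}:=\mu_{k,i}\,
\frac{\Theta_{k,i}(\bm h_{k,i})}{\norm{\Theta'_{k,i}}^2}\,\Theta'_{k,i}
\quad\text{if }\Theta'_{k,i}\ne\bm0,
\qquad \bm\alpha_{k,i}:=\bm 0\quad\text{otherwise}.
\]

\begin{assumption}\label{ass:scheme}
(i) Each $\mathsf T_{k,i}$ is quasi-nonexpansive with fixed-point set
$\cX_{k,i}$, and $\sum_i\norm{\bm e_i}<\infty$ a.s.

(ii) The matrix $\overline{\mathbf P}_i$ is deterministic, and it acts on the
$m$th coordinates of the $N$ blocks as a stochastic matrix
$\mathbf A_i^{(m)}\in\R^{N\times N}$, for $m=1,\dots,M$.

(iii) There are a filtration $(\cF_i)$ and a constant $\sigma$ such that
$\bm\lambda_i$ is $\cF_i$-measurable, $\bm\eta_i$ is $\cF_{i+1}$-measurable,
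and, given $\cF_i$, the vector $\bm\eta_i/(1+\norm{\bm\lambda_i})$ has mean
zero and second moment at most $\sigma^2$.
\end{assumption}

Part (i) includes the bounded perturbations $\bm e_{k,i}=\zeta_i\bm z_{k,i}$
of \cite{ACYS}.

\begin{definition}[Flows]\label{def:flow}
A \emph{cut} is a nonempty proper subset $\cB\subset\cA$. For stochastic
matrices $(\mathbf A_i)$, its \emph{flow} at time $i$ is
$F_i(\cB):=\beta_i\sum_{k\in\cB,\,l\notin\cB}[\mathbf A_i]_{kl}$. The flows are
\emph{infinite} if $\sum_iF_i(\cB)=\infty$ for every cut. They are
\emph{approximately reciprocal} if there is $K<\infty$ such that, for every cut
and all $s\le t$,
\begin{equation}\label{eq:recip}
\sum_{i=s}^tF_i(\cB)\le K\Big(1+\sum_{i=s}^tF_i(\cB^c)\Big).
\end{equation}
\end{definition}

\begin{assumption}\label{ass:net}
(i) $\sum_i\beta_i^2<\infty$.

(ii) Either $\mathbf A_i^{(m)}=\mathbf A_i$ does not depend on $m$ and its
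flows are approximately reciprocal, or every $\mathbf A_i^{(m)}$ is doubly
stochastic.

(iii) For each $m$, the flows of $(\mathbf A_i^{(m)})$ are infinite.
\end{assumption}

We measure the disagreement in $\bm a\in\R^{MN}$ along the links of time $i$ by
\[
D_i(\bm a):=\beta_i\sum_{m=1}^M\sum_{k,l\in\cA}
[\mathbf A_i^{(m)}]_{kl}\big(a_k^{(m)}-a_l^{(m)}\big)^2 .
\]

\begin{remark}[Earlier network models]\label{rem:models}
In \cite{ACYS}, $\sum_i\beta_i=\infty$ and the agents receive
$(\mathbf P_i+\mathbf W_i)\bm\lambda_i+\bm n_i$. We read the hypotheses there
as the proof uses them: $(\mathbf P_i,\mathbf W_i,\bm n_i)$ is independent of
the past, and $\overline{\mathbf P}_i=\E[\mathbf P_i]$ satisfies
$\bm a^T\overline{\mathbf P}_i\bm a\le1-\epsilon_0$ for all unit vectors
$\bm a\perp\cC$. The moment bounds of \cite{ACYS} give
Assumption~\ref{ass:scheme}(iii). Since $\overline{\mathbf P}_i$ is nonnegative
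and fixes each point of $\cC$, it has the form in
Assumption~\ref{ass:scheme}(ii). Its spectral norm is one, so its transpose has
the same fixed points and each $\mathbf A_i^{(m)}$ is doubly stochastic. Hence
\begin{equation}\label{eq:gap}
D_i(\bm a)=2\beta_i\,\bm a^T(\mathbf I-\overline{\mathbf P}_i)\bm a
\ge2\epsilon_0\beta_i\,d(\bm a,\cC)^2 .
\end{equation}
Applied to the indicator of a cut in one coordinate, this gives
$F_i(\cB)\ge\epsilon_0\beta_i/2$, so Assumption~\ref{ass:net} holds. In
\cite{ACS}, $\epsilon\beta_i\le F_i(\cB)\le N\beta_i$ for some $\epsilon>0$,
and Assumption~\ref{ass:net} holds with $K=N/\epsilon$.
\end{remark}

The local step \eqref{eq:local} of agent $k$ consists of two \emph{substeps}.
Each is a sequence $(\bm v_i,\bm w_i,Z_i)_{i\in\N}$ of inputs, outputs and
target sets:
\[
\big(\bm h_{k,i},\ \bm h_{k,i}-\bm\alpha_{k,i},\ \{\Theta_{k,i}=0\}\big)
\qquad\text{and}\qquad
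\big(\bm h_{k,i}-\bm\alpha_{k,i}+\bm e_{k,i},\ \bm\lambda_{k,i},\ \cX_{k,i}\big).
\]
The \emph{progress} of a substep is
$g_i(\bm x):=\norm{\bm v_i-\bm x}^2-\norm{\bm w_i-\bm x}^2$. It is an affine
function of $\bm x$ with gradient $2(\bm w_i-\bm v_i)$, and it is nonnegative
on $Z_i$. For the second substep this is quasi-nonexpansiveness. For the first,
the subgradient inequality gives
\begin{equation}\label{eq:polyak}
g_i(\bm x)=2\ip{\bm\alpha_{k,i}}{\bm h_{k,i}-\bm x}-\norm{\bm\alpha_{k,i}}^2
\ge(2/\mu_{k,i}-1)\norm{\bm\alpha_{k,i}}^2,\qquad\bm x\in Z_i .
\end{equation}
The following properties refer to a single sample path.

\begin{definition}[Tame substeps]\label{def:tame}
A substep is \emph{attracting} if $\bm w_i-\bm v_i\to\bm0$ whenever $(\bm v_i)$
is bounded and $g_i(\bm x)\to0$ for some $\bm x\in\Upsilon^\circ$. It is
\emph{regular} if $d(\bm v_i,Z_i)\to0$ whenever $(\bm v_i)$ is bounded and
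$\bm w_i-\bm v_i\to\bm0$. It is \emph{of projection type} if it is both. It is
\emph{tame} if at least one of the following holds.

(T1) Some ball of positive radius centered in $\Upsilon^\circ$ lies in $Z_i$
for all large $i$.

(T2) The substep is attracting, and the intersection of some ball of positive
radius centered in $\Upsilon^\circ$ with a hyperplane through its center lies
in $Z_i$ for all large $i$.

(T3) The substep is of projection type and $(Z_i)$ is separated.

(T4) The substep is of projection type and $(Z_i)$ is recurrent.
\end{definition}

\begin{remark}[Checking tameness]\label{rem:tame}
Let $\mu_{k,i}\in[\epsilon,2-\epsilon]$ for some $\epsilon>0$. The first
substep is then attracting by \eqref{eq:polyak}. It is regular if the
subgradients are bounded and $\Theta_{k,i}(\bm h_{k,i})\to0$ forces
$d(\bm h_{k,i},Z_i)\to0$, which is the purpose of condition (d) in
\cite[Theorem~1]{ACYS}. Taking $\Theta_{k,i}=d(\cdot,Z_i)$ shows that
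projections, and relaxed projections with parameters in
$[\epsilon,2-\epsilon]$, are of projection type for arbitrary sets.

The set $\Upsilon^\circ$ contains $1+\dim\Upsilon$ affinely independent points,
and their simplex lies in $\Upsilon_i$ for all large $i$. So every substep
satisfies (T1) if $\dim\Upsilon=M$, and every attracting substep satisfies (T2)
if $\dim\Upsilon=M-1$. Conditions (T3) and (T4) do not restrict
$\dim\Upsilon$, and Lemma~\ref{lem:sets} provides examples of both.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:prob}--\ref{ass:net} hold. There are deterministic
probability vectors $\bm\pi_i\in\R^N$ with $\inf_{k,i}\pi_{k,i}>0$, uniform in
the doubly stochastic case, such that (i)--(iv) hold on almost every sample
path of \eqref{eq:scheme}.

(i) The sequences $(\bm\psi_i)$ and $(\bm\lambda_i)$ are bounded, and
$\sum_k\pi_{k,i}\norm{\bm h_{k,i}-\bm x}^2$ converges for every
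$\bm x\in\Upsilon^\circ$. If agent $k$ has bounded subgradients and
$\mu_{k,i}\in[\epsilon,2-\epsilon]$ for some $\epsilon>0$, then
$\sum_i\Theta_{k,i}(\bm h_{k,i})^2<\infty$. If its first substep also satisfies
(T1), then $\sum_i\Theta_{k,i}(\bm h_{k,i})<\infty$.

(ii) $\sum_iD_i(\bm\psi_{i+1})<\infty$.

(iii) If all $2N$ substeps are tame, then the sequences $(\bm h_{k,i})$,
$k\in\cA$, converge to the same point $\hat{\bm h}$.

(iv) If all substeps are tame and regular, then $d(\hat{\bm h},Z_i)\to0$ for
each of them. If moreover each satisfies (T1), (T3) or (T4), then
$\hat{\bm h}\in\Upsilon$.

\noindent In addition, without any tameness:

(v) If $\mathbf A_i^{(m)}$ does not depend on $m$, and a deterministic point
$\bm x$ lies in $\Upsilon^\circ$ a.s., then the distances
$\norm{\bm h_{k,i}-\bm x}$, $k\in\cA$, converge a.s.\ to a common limit.
\end{theorem}
\begin{proof}See Section~\ref{apx:main}.\end{proof}

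\begin{remark}[Comparison with {\cite[Theorem~1]{ACYS}}]\label{rem:compare}
In the setting of \cite{ACYS}, part (ii) and \eqref{eq:gap} give
$\sum_i\beta_id(\bm\psi_{i+1},\cC)^2<\infty$, and hence
$\liminf_id(\bm\psi_i,\cC)=0$. Parts (iii) and (iv) of that theorem correspond
to the case in which all substeps satisfy (T1). Three provisos that are not
stated there are needed.

First, the relaxation parameters must be controlled for the costs to vanish,
since summable $\mu_{k,i}$ can stall the iteration. Second,
$\hat{\bm h}\in\Upsilon$ requires a condition such as regularity of the second
substep. With zero costs, no noise, a ball $\cX$, and
$\mathsf T_{k,i}=\mathsf I+2^{-i-1}(\mathsf P_\cX-\mathsf I)$, agents that
start at a common point outside $\cX$ converge outside $\cX$. Third,
$\Theta_{k,i}(\hat{\bm h})\to0$ follows from (i), (iii) and the subgradient
inequality if the subgradients \emph{at $\hat{\bm h}$} are bounded. Otherwise
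it can fail: take $M=1$, $\Theta_{k,i}(x)=[2^ix+1]_+$, $\Theta'_{k,i}=0$, and
perturbations that produce $h_{k,i}=-2^{-i}$.
\end{remark}

We turn to the converse. Fix step sizes $\beta_i\in(0,1]$, stochastic matrices
$\mathbf A_i$ used in all coordinates, and a nonempty closed convex set
$S\ne\R^M$. An \emph{$S$-instance} is a choice of all remaining ingredients of
\eqref{eq:scheme} such that Assumptions~\ref{ass:prob} and~\ref{ass:scheme}
hold and, a.s., $S\subset\Upsilon^\star$ and all substeps are of projection
type.

\begin{theorem}\label{thm:exact}
(i) The agents converge a.s.\ to a common point in every $S$-instance if and
only if

\quad(a) $\sum_i\beta_i^2<\infty$,

\quad(b) the flows are approximately reciprocal and infinite, and

\quad(c) $\dim S\ge M-1$.

(ii) They converge a.s.\ to a common point of $\Upsilon$ in every $S$-instance
if and only if (a) and (b) hold and $S$ either has an interior point or is a
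hyperplane.
\end{theorem}
\begin{proof}See Section~\ref{apx:exact}.\end{proof}

The necessity of (c) comes from the following result.

\begin{proposition}\label{prop:fail}
Let $\beta_i\to0$, let $(\mathbf A_i)$ be arbitrary, and let $\dim S\le M-2$.
There is an $S$-instance with no noise, no perturbations, exact projections,
bounded iterates and $\Upsilon^\star=\Upsilon=S$, in which $(\bm h_{1,i})$ does
not converge and $\limsup_i\norm{\bm h_{1,i}-\bm h_{2,i}}>0$.
\end{proposition}
\begin{proof}See Section~\ref{apx:fail}.\end{proof}

\begin{remark}
Take $M=2$, $S=\{\bm0\}$, $\mathbf A_i=\bm1\bm1^T/N$ and $\beta_i=1/(i+1)$. The
iterates constructed in the proof stay in $[-1,1]^2$, so projecting onto this
box has no effect. The instance then satisfies the hypotheses of
\cite[Theorem~1(ii)]{ACS}, as stated in the arXiv version, but not its
conclusion $\norm{\bm h_{1,i}-\bm h_{2,i}}\to0$. Our proofs do not use that
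statement.
\end{remark}

\section{Over-the-Air Computation Protocols}\label{sec:ota}
We now check the network assumptions for the energy-detection protocol of
\cite{ACYS,ACS}. Let each $\mathsf T_{k,i}$ be the projection onto the box
$[\delta_{\min},\delta_{\max}]^M$. In one channel use at time $i$, each agent
$l$ encodes an $\cF_i$-measurable number $a_l\in[0,1]$ with peak power
$P_{l,i}$, and agent $k$ receives
\[
q_k=\sum_{l\ne k}\xi_{lk}\sqrt{P_{l,i}a_l}\;U_l+w_k .
\]
Here $\xi_{lk}$ is the fading coefficient, $U_l$ is a random phase, and $w_k$
is receiver noise of known power. The path gains are
$\kappa_{lk,i}:=\E|\xi_{lk}|^2$.

\begin{assumption}\label{ass:ota}
(i) The phases are independent, have mean zero and modulus one, and are
independent of the fading and the noise. The variables of time $i$ are
$\cF_{i+1}$-measurable and jointly independent of $\cF_i$, and their fourth
moments are uniformly bounded.

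(ii) The path gains are symmetric: $\kappa_{lk,i}=\kappa_{kl,i}$.

(iii) The powers $P_{k,i}$ and the receiver scalings $\gamma_{k,i}$ are
deterministic, lie in a fixed compact subset of $(0,\infty)$, and satisfy
$\gamma_{k,i}\sum_{l\ne k}P_{l,i}\kappa_{lk,i}\le1$.
\end{assumption}

Let $\hat v'_{k,i}$ be the value of $|q_k|^2-\E|w_k|^2$ when all $a_l=1$. Let
$\hat u^{(m)}_{k,i}$ be its value when
$a_l=(\lambda^{(m)}_{l,i}-\delta_{\min})/(\delta_{\max}-\delta_{\min})$. Either
value may be averaged over several channel uses. Agent $k$ forms
$\hat v^{(m)}_{k,i}:=(\delta_{\max}-\delta_{\min})\hat u^{(m)}_{k,i}
+\delta_{\min}\hat v'_{k,i}$ and updates
\begin{equation}\label{eq:ota}
\bm h_{k,i+1}=\bm\lambda_{k,i}
+\beta_i\gamma_{k,i}(\hat{\bm v}_{k,i}-\hat v'_{k,i}\bm\lambda_{k,i}).
\end{equation}

\begin{proposition}\label{prop:ota}
Under Assumption~\ref{ass:ota}, the update \eqref{eq:ota} has the form
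\eqref{eq:cons} and satisfies Assumptions~\ref{ass:scheme}(ii),
\ref{ass:scheme}(iii) and~\ref{ass:net}(ii). It satisfies
Assumption~\ref{ass:net}(iii) if and only if
$\sum_i\beta_i\sum_{k\in\cB,\,l\notin\cB}\kappa_{lk,i}=\infty$ for every cut
$\cB$.
\end{proposition}
\begin{proof}See Section~\ref{apx:ota}.\end{proof}

Approximate reciprocity is thus supplied by the channel, even when the agents
change their powers without coordination.

\section{Exemplary Application}\label{sec:app}
Consider the regression model behind the field estimation problem of
\cite{ACYS}. Agent $k$ observes a feature vector $\bm\vartheta_{k,i}$ and a
measurement $y_{k,i}=\bm\vartheta_{k,i}^T\bm h^\star+n_{k,i}$. We assume that
$\bm h^\star$ is a fixed point of the box of Section~\ref{sec:ota} and that
$|n_{k,i}|\le\epsilon_k$ for a known $\epsilon_k\ge0$. The agent uses
\[
\Theta_{k,i}=d(\cdot,Q_{k,i}),\qquad
Q_{k,i}:=\{\bm h:|\bm\vartheta_{k,i}^T\bm h-y_{k,i}|\le\epsilon_k\},
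\]
with $\mu_{k,i}$ in a fixed compact subset of $(0,2)$, and $\mathsf T_{k,i}$ is
the projection onto the box. This is the local update used in \cite{ACYS}.

\begin{proposition}\label{prop:app}
Let Assumptions~\ref{ass:scheme} and~\ref{ass:net} hold, and let
$(\bm\vartheta_{k,i},n_{k,i})_{i\in\N}$ be stationary for each $k$.

(i) The agents converge a.s.\ to a common point of $\Upsilon$.

(ii) Suppose also that each of these processes is ergodic, that $n_{k,0}$ is
independent of $\bm\vartheta_{k,0}$ and has $\pm\epsilon_k$ in its support, and
that no nonzero vector is a.s.\ orthogonal to all of
$\bm\vartheta_{1,0},\dots,\bm\vartheta_{N,0}$. Then, a.s.,
$\Upsilon=\{\bm h^\star\}$ and $\bm h_{k,i}\to\bm h^\star$ for every $k$.
\end{proposition}
\begin{proof}See Section~\ref{apx:app}.\end{proof}

In (ii) the solution set has no interior, so the convergence statements of
\cite{ACYS,ACS} do not apply. No agent needs to be able to identify
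$\bm h^\star$ alone, and measurements may be correlated over time and across
agents.

\section{Conclusions}
For arbitrarily varying local problems, we have found the exact conditions on
the step sizes, the network and the common solutions under which the
distributed APSM converges over noisy links. For stationary or finitely valued
problems, the same network conditions suffice with solution sets of any
dimension. The results are asymptotic and give no rate. We have not treated
expected weights that depend on the estimates, unbalanced weights that differ
between coordinates, or problems with $\Upsilon=\emptyset$.

\begin{thebibliography}{99}
\bibitem{ACYS} N.~Agrawal, R.~L.~G. Cavalcante, M.~Yukawa, and S.~Sta\'nczak,
``Distributed convex optimization `over-the-air' in dynamic environments,''
arXiv:2307.04913, 2023.
\bibitem{ACS} N.~Agrawal, R.~L.~G. Cavalcante, and S.~Sta\'nczak,
``Distributed fixed-point algorithms for dynamic convex optimization over
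decentralized and unbalanced wireless networks,'' arXiv:2401.18030, 2024.
\bibitem{YO} I.~Yamada and N.~Ogura, ``Adaptive projected subgradient method
for asymptotic minimization of sequence of nonnegative convex functions,''
\emph{Numer. Funct. Anal. Optim.}, vol.~25, 2005.
\bibitem{SYO} K.~Slavakis, I.~Yamada, and N.~Ogura, ``The adaptive projected
subgradient method over the fixed point set of strongly attracting
nonexpansive mappings,'' \emph{Numer. Funct. Anal. Optim.}, vol.~27, 2006.
\bibitem{CS} R.~L.~G. Cavalcante and S.~Sta\'nczak, ``A distributed subgradient
method for dynamic convex optimization problems under noisy information
exchange,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~7, 2013.
\bibitem{BDM} H.~H. Bauschke, M.~N. Dao, and W.~M. Moursi, ``On Fej\'er
monotone sequences and nonexpansive mappings,'' arXiv:1507.05585, 2015.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and
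Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.
\bibitem{EKN} L.~Elsner, I.~Koltracht, and M.~Neumann, ``Convergence of
sequential and asynchronous nonlinear paracontractions,'' \emph{Numer. Math.},
vol.~62, 1992.
\bibitem{Fridy} J.~A. Fridy, ``Statistical limit points,'' \emph{Proc. Amer.
Math. Soc.}, vol.~118, 1993.
\bibitem{TN1} B.~Touri and A.~Nedi\'c, ``On ergodicity, infinite flow and
consensus in random models,'' arXiv:1001.1890, 2010.
\bibitem{TN2} B.~Touri and A.~Nedi\'c, ``Product of random stochastic
matrices,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{NL} A.~Nedi\'c and J.~Liu, ``On convergence rate of weighted-averaging
dynamics for consensus problems,'' \emph{IEEE Trans. Autom. Control}, vol.~62,
2017.
\bibitem{HT} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of
type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans.
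Autom. Control}, vol.~58, 2013.
\bibitem{PFT} R.~Parasnis, M.~Franceschetti, and B.~Touri, ``Towards a
Perron--Frobenius theorem for strongly aperiodic stochastic chains,''
arXiv:2204.00573, 2022.
\bibitem{FM} D.~Fullmer and A.~S. Morse, ``A distributed algorithm for
computing a common fixed point of a finite family of paracontractions,''
arXiv:1703.05233, 2017.
\bibitem{PCC} A.~V. Proskurnikov, G.~Calafiore, and M.~Cao, ``Recurrent
averaging inequalities in multi-agent control and social dynamics modeling,''
arXiv:1910.14465, 2019.
\bibitem{SN} K.~Srivastava and A.~Nedi\'c, ``Distributed asynchronous
constrained stochastic optimization,'' \emph{IEEE J. Sel. Topics Signal
Process.}, vol.~5, 2011.
\bibitem{LN} S.~Lee and A.~Nedi\'c, ``Distributed random projection algorithm
for convex optimization,'' arXiv:1211.5611, 2012.
\end{thebibliography}

\section{Supplementary Material}\label{sec:suppl}
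The first lemma is \cite[Theorem~1]{PFT}, applied to a tail of the sequence. We
include a short proof for completeness.

\begin{lemma}\label{lem:pi}
Let $\beta_i\to0$, let the $\mathbf A_i$ be stochastic, and put
$\mathbf G_i:=(1-\beta_i)\mathbf I+\beta_i\mathbf A_i$. The flows are
approximately reciprocal if and only if there are $n_0\in\N$, $c>0$ and
probability vectors $(\bm\pi_i)_{i\ge n_0}$ with entries at least $c$ such that
$\bm\pi_{i+1}^T\mathbf G_i=\bm\pi_i^T$.
\end{lemma}
\begin{proof}
Given such vectors, balancing the mass that enters and leaves a cut gives
\[
\sum_{k\in\cB}(\pi_{k,i}-\pi_{k,i+1})\le F_i(\cB^c)-cF_i(\cB).
\]
Summation yields \eqref{eq:recip} for $s\ge n_0$. The finitely many earlier
terms only change $K$.

Conversely, assume \eqref{eq:recip}, and let $\beta_i\le1/2$ for $i\ge n_0$.
Fix $t>n_0$. Let $\bm p_0$ be uniform, and for $0\le j<t-n_0$ put
$\bm p_{j+1}^T:=\bm p_j^T\mathbf G_{t-1-j}$ and $F^j:=F_{t-1-j}$. Note that
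$\bm p_{j+1}\ge\bm p_j/2$ entrywise. Set $\theta:=4^{-K(N+2)}$, $c_1:=1/N$ and
$c_{r+1}:=\theta c_r/(4N)$. We show by induction on $r$ that every $\bm p_j$
has at least $r$ entries that are $\ge c_r$. This is clear for $r=1$.

Assume the claim for some $r<N$, and let $m_j$ be the sum of the $N-r$ smallest
entries of $\bm p_j$. It suffices to show that $m_J\ge\theta c_r/4$ for every
$J$ with $m_J<c_r/2$. Let $[j_0,J]$ be the longest interval ending at $J$ on
which $m_j<c_r/2$. Since $m_0\ge c_r$, we have $j_0\ge1$ and
$m_{j_0}\ge c_r/4$. On this interval, $N-r$ entries are below $c_r/2$ and the
other $r$ are at least $c_r$. An entry can at most halve in one step, so the
small entries occupy a fixed cut $\cB$. For $j_0\le j<J$ it follows that
\[
m_{j+1}\ge\big(1-\min\{\tfrac12,F^j(\cB)\}\big)m_j+c_rF^j(\cB^c)
\ge4^{-F^j(\cB)}m_j+c_rF^j(\cB^c).
\]
Let $j_1\in[j_0,J]$ be the largest index with
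$\sum_{j=j_1}^{J-1}F^j(\cB^c)\ge1$, or $j_1:=j_0$ if there is none. In both
cases this sum is at most $N+1$, so \eqref{eq:recip} gives
$\sum_{j=j_1}^{J-1}F^j(\cB)\le K(N+2)$. Therefore
\[
m_J\ge\theta\Big(m_{j_1}+c_r\sum_{j=j_1}^{J-1}F^j(\cB^c)\Big)\ge\theta c_r/4 ,
\]
which completes the induction. Hence all entries of
$N^{-1}\bm1^T\mathbf G_{t-1}\cdots\mathbf G_i$ are at least $c:=c_N$ for
$n_0\le i<t$. A diagonal subsequence as $t\to\infty$ yields the vectors
$\bm\pi_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:main}
In the doubly stochastic case let $\bm\pi_i$ be uniform and $c=1/N$. Otherwise
take $\bm\pi_i$ and $c$ from Lemma~\ref{lem:pi}. All claims are asymptotic, so
we consider only $i\ge n_0$, where $n_0$ is so large that $\bm\pi_i$ is defined
and $\beta_i\le1/2$. Put
\[
\ip{\bm a}{\bm b}_i:=\sum_k\pi_{k,i}\ip{\bm a_k}{\bm b_k},\qquad
\overline{\mathbf G}_i:=(1-\beta_i)\mathbf I+\beta_i\overline{\mathbf P}_i .
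\]
The induced norms satisfy $c\norm{\bm a}^2\le\norm{\bm a}_i^2\le\norm{\bm a}^2$.

\begin{lemma}\label{lem:diss}
For all $\bm a\in\R^{MN}$,
$\norm{\overline{\mathbf G}_i\bm a}_{i+1}^2
\le\norm{\bm a}_i^2-\frac c2D_i(\bm a)$.
\end{lemma}
\begin{proof}
Fix a coordinate $m$, write $a_l=a_l^{(m)}$, and let $G_{kl}$ be the entries of
$(1-\beta_i)\mathbf I+\beta_i\mathbf A_i^{(m)}$. Since $G_{kk}\ge1/2$,
\[
\Big(\sum_lG_{kl}a_l\Big)^2
=\sum_lG_{kl}a_l^2-\frac12\sum_{l,l'}G_{kl}G_{kl'}(a_l-a_{l'})^2
\le\sum_lG_{kl}a_l^2-\frac12\sum_lG_{kl}(a_k-a_l)^2 .
\]
Multiply by $\pi_{k,i+1}$, sum over $k$ and $m$, and use
$\sum_k\pi_{k,i+1}G_{kl}=\pi_{l,i}$.
\end{proof}

Our reference points will depend on the whole sample path, so we control the
noise for all $\bm\chi\in\R^{MN}$ at once. By \eqref{eq:cons},
\begin{equation}\label{eq:nu}
\begin{aligned}
\norm{\bm\psi_{i+1}-\bm\chi}_{i+1}^2
&=\norm{\overline{\mathbf G}_i\bm\lambda_i-\bm\chi}_{i+1}^2+\nu_i(\bm\chi),\\
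\nu_i(\bm\chi)
&:=2\beta_i\ip{\bm\eta_i}{\overline{\mathbf G}_i\bm\lambda_i-\bm\chi}_{i+1}
+\beta_i^2\norm{\bm\eta_i}_{i+1}^2 .
\end{aligned}
\end{equation}
Let $R_i:=1+\max_{j\le i}\norm{\bm\lambda_j}$, which is $\cF_i$-measurable.

\begin{lemma}\label{lem:noise}
On an event of probability one,
$\sum_i\beta_i^2\norm{\bm\eta_i}^2/R_i^2<\infty$, and for every $\bm\chi$ there
are numbers $\varepsilon_n\to0$ such that
$|\sum_{i=n}^t\nu_i(\bm\chi)|\le\varepsilon_nR_t^2$ for all $t\ge n$.
\end{lemma}
\begin{proof}
The first series has expectation at most $\sigma^2\sum_i\beta_i^2$. The series
\[
\sum_i\beta_i\ip{\bm\eta_i}{\overline{\mathbf G}_i\bm\lambda_i}_{i+1}/R_i^2
\qquad\text{and}\qquad
\sum_i\beta_i\pi_{k,i+1}\bm\eta_{k,i}/R_i^2\quad(k\in\cA)
\]
are martingales. Their increments have second moments at most
$\sigma^2\beta_i^2$, because $R_i\ge1$ and
$\norm{\overline{\mathbf G}_i\bm\lambda_i}_{i+1}\le R_i$ by
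Lemma~\ref{lem:diss}. So these finitely many series converge a.s. On that
event, $\sum_ib_i$ converges for every $\bm\chi$, where
$b_i:=\nu_i(\bm\chi)/R_i^2$. Hence
$\varepsilon_n:=\sup_{t\ge s\ge n}|\sum_{i=s}^tb_i|\to0$. Since $(R_i)$ is
nondecreasing, the claim follows from
\[
\sum_{i=n}^tb_iR_i^2=R_n^2\sum_{i=n}^tb_i
+\sum_{s=n+1}^t(R_s^2-R_{s-1}^2)\sum_{i=s}^tb_i .\qedhere
\]
\end{proof}

For parts (i)--(iv), fix a sample path in this event on which
Assumptions~\ref{ass:prob} and~\ref{ass:scheme}(i) hold. The letter $C$ denotes
finite constants that may depend on the path and the reference point, but not
on $i$.

\subsubsection{Proof of Theorem~\ref{thm:main}(i) and (ii)}
Let $\bm x\in\Upsilon^\circ$ and $\bm\chi:=\bm1_N\otimes\bm x$. Put
$U_i:=\norm{\bm\lambda_i-\bm\chi}_i^2$ and $V_i:=\norm{\bm\psi_i-\bm\chi}_i^2$.
For large $i$, the point $\bm x$ lies in every target set, so
$\sqrt{U_i}\le\sqrt{V_i}+\norm{\bm e_i}$. This implies
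$U_i\le V_i+2\norm{\bm e_i}\sqrt{U_i}$. Since
$\overline{\mathbf G}_i\bm\chi=\bm\chi$, Lemma~\ref{lem:diss} and
\eqref{eq:nu} give
\begin{equation}\label{eq:VU}
V_{i+1}\le U_i-\tfrac c2D_i(\bm\lambda_i)+\nu_i(\bm\chi).
\end{equation}
Choose a large $n$ with $\varepsilon_n<c$. Summing the last two inequalities,
we obtain for all $t>n$
\[
c\norm{\bm\lambda_t-\bm\chi}^2\le U_n+\varepsilon_nR_t^2
+2(R_t+\norm{\bm\chi})\sum_i\norm{\bm e_i}.
\]
If $R_t\to\infty$, then $\norm{\bm\lambda_t}=R_t-1$ for infinitely many $t$.
Dividing by $R_t^2$ along these times gives $c\le\varepsilon_n$, a
contradiction. So $(\bm\lambda_i)$ is bounded. Lemma~\ref{lem:noise} and
\eqref{eq:cons} now show that
\begin{equation}\label{eq:series}
\sum_i\nu_i(\bm\chi')\text{ converges for every }\bm\chi'\in\R^{MN},
\qquad\sum_i\norm{\bm\psi_{i+1}-\bm\lambda_i}^2<\infty .
\end{equation}
Thus $(\bm\psi_i)$ is bounded. So are the inputs and outputs of all substeps,
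because $g_i(\bm x)\ge0$ for large $i$.

Let $g^1_{k,i}$ and $g^2_{k,i}$ be the progress functions of the two substeps
of agent $k$. The output of the first and the input of the second differ by
$\bm e_{k,i}$. Hence, for any fixed $\bm y\in\R^M$,
\begin{equation}\label{eq:locid}
\Big|\norm{\bm\lambda_{k,i}-\bm y}^2-\norm{\bm h_{k,i}-\bm y}^2
+g^1_{k,i}(\bm y)+g^2_{k,i}(\bm y)\Big|\le C\norm{\bm e_i}.
\end{equation}
Together with \eqref{eq:VU}, this gives for large $i$
\[
V_{i+1}\le V_i-c\sum_k\big(g^1_{k,i}(\bm x)+g^2_{k,i}(\bm x)\big)
-\tfrac c2D_i(\bm\lambda_i)+C\norm{\bm e_i}+\nu_i(\bm\chi).
\]
The sequence $V_i-\sum_{j<i}(C\norm{\bm e_j}+\nu_j(\bm\chi))$ is therefore
eventually nonincreasing, and it is bounded below. So $(V_i)$ converges, and
\begin{equation}\label{eq:budget}
\sum_iD_i(\bm\lambda_i)<\infty,\qquad
\sum_i|g_i(\bm x)|<\infty
\quad\text{for every substep and every }\bm x\in\Upsilon^\circ .
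\end{equation}
Part (ii) follows from \eqref{eq:series}, \eqref{eq:budget} and
$D_i(\bm\psi_{i+1})\le2D_i(\bm\lambda_i)+C\norm{\bm\psi_{i+1}-\bm\lambda_i}^2$.

Suppose that a substep satisfies (T1) with center $\bm u$ and radius $\rho$.
For large $i$ the affine function $g_i$ is nonnegative on that ball, so
\begin{equation}\label{eq:length}
2\rho\norm{\bm w_i-\bm v_i}\le g_i(\bm u),\qquad\text{and hence}\qquad
\sum_i\norm{\bm w_i-\bm v_i}<\infty .
\end{equation}
Finally,
$\Theta_{k,i}(\bm h_{k,i})=\norm{\bm\alpha_{k,i}}\norm{\Theta'_{k,i}}/\mu_{k,i}$.
This also holds when $\Theta'_{k,i}=\bm0$, since the minimum of $\Theta_{k,i}$
is zero. The two claims about the costs now follow from \eqref{eq:polyak},
\eqref{eq:budget} and \eqref{eq:length}.

\subsubsection{Proof of Theorem~\ref{thm:main}(iii)}
Every tame substep has $\bm w_i-\bm v_i\to\bm0$. This follows from
\eqref{eq:length} under (T1), and from \eqref{eq:budget} and the attracting
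property otherwise. Thus $\bm\lambda_i-\bm\psi_i\to\bm0$ and, by
\eqref{eq:series}, $\bm\psi_{i+1}-\bm\psi_i\to\bm0$. Also, the inputs and
outputs of agent $k$ differ from $\bm h_{k,i}$ by vectors tending to zero. In
particular,
\begin{equation}\label{eq:reg}
d(\bm h_{k,i},Z_i)\to0\quad\text{for every regular substep of agent }k.
\end{equation}

\emph{Step 1: choice of an accumulation point.} There is
$\bar{\bm\psi}\in\R^{MN}$, with blocks $\bar{\bm h}_k$, such that
\[
\cI_\delta:=\{i:\norm{\bm\psi_i-\bar{\bm\psi}}<\delta\}
\]
has positive upper density for every $\delta>0$. Otherwise the compact closure
of $\{\bm\psi_i\}$ would be covered by finitely many open balls, each visited
with density zero, which is impossible.

\emph{Step 2: the local steps do not push the iterates away.} We claim that,
for each substep of each agent $k$ and all sufficiently small $\delta>0$,
\begin{equation}\label{eq:localfejer}
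\sum_{i\in\cI_\delta}[-g_i(\bar{\bm h}_k)]_+<\infty .
\end{equation}
By boundedness, $|g_i(\bar{\bm h}_k)|\le C\norm{\bm w_i-\bm v_i}$. Under (T1),
the claim therefore follows from \eqref{eq:length}.

Under (T2), let $\bm u$, $\rho$ and $H$ be the center, the radius and the
hyperplane, and let $\bm n$ be a unit normal of $H$. For large $i$, the
gradient of the restriction of $g_i$ to $H$ has norm at most $g_i(\bm u)/\rho$.
Hence
\begin{equation}\label{eq:onH}
|g_i(\bm y)|\le(1+\norm{\bm y-\bm u}/\rho)\,g_i(\bm u),\qquad\bm y\in H .
\end{equation}
If $\bar{\bm h}_k\in H$, the claim follows from \eqref{eq:budget}. Otherwise,
let $\tau:=d(\bar{\bm h}_k,H)>0$ and $\delta\le\tau/4$. Write
$(\bm v_i+\bm w_i)/2=\bm y_i+\tau_i\bm n$ with $\bm y_i\in H$. Then $(\bm y_i)$
is bounded, and $|\tau_i|\ge\tau/2$ for large $i\in\cI_\delta$. Since $g_i$
vanishes at $(\bm v_i+\bm w_i)/2$,
\[
2\tau_i\ip{\bm n}{\bm w_i-\bm v_i}=-g_i(\bm y_i).
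\]
By \eqref{eq:onH} and \eqref{eq:budget}, the normal component of
$\bm w_i-\bm v_i$ is absolutely summable over $\cI_\delta$. The tangential
component has norm at most $g_i(\bm u)/(2\rho)$. So
$\sum_{i\in\cI_\delta}\norm{\bm w_i-\bm v_i}<\infty$, which proves the claim.

Under (T3), let $2\delta$ be smaller than every nonzero value of
$d(\bar{\bm h}_k,Z_i)$. By \eqref{eq:reg}, $d(\bar{\bm h}_k,Z_i)\le2\delta$ for
large $i\in\cI_\delta$. For those $i$ we get $\bar{\bm h}_k\in Z_i$, and so
$g_i(\bar{\bm h}_k)\ge0$.

Under (T4), suppose that \eqref{eq:rec} holds at $\bm x=\bar{\bm h}_k$ with
some $\delta'>0$, and fix $L$. By \eqref{eq:reg} and
$\bm\psi_{i+1}-\bm\psi_i\to\bm0$, every large $i\in\cI_{\delta'/2}$ satisfies
$d(\bar{\bm h}_k,Z_j)\le\delta'$ for $i\le j\le i+L$. Letting $L\to\infty$
shows that $\cI_{\delta'/2}$ has density zero, contrary to Step~1. By
recurrence, $\bar{\bm h}_k\in Z_i$ for all large $i$, and again
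$g_i(\bar{\bm h}_k)\ge0$.

\emph{Step 3: the consensus steps do not push the iterates away.} Call a triple
$(m,k,l)$ \emph{split} if $\bar h_k^{(m)}\ne\bar h_l^{(m)}$, and put
\[
f_i:=\beta_i\sum_{(m,k,l)\text{ split}}[\mathbf A_i^{(m)}]_{kl}.
\]
Let $\Delta$ be the least value of $|\bar h_k^{(m)}-\bar h_l^{(m)}|$ over split
triples, or $\Delta:=1$ if there are none. Fix $\delta\le\Delta/8$ such that
\eqref{eq:localfejer} holds for all substeps. For large $i\in\cI_\delta$ we
have $\norm{\bm\lambda_i-\bar{\bm\psi}}\le\Delta/4$, so
$|\lambda_{k,i}^{(m)}-\lambda_{l,i}^{(m)}|\ge\Delta/2$ on every split triple.
Thus $f_i\le4D_i(\bm\lambda_i)/\Delta^2$ for those $i$, and \eqref{eq:budget}
gives
\begin{equation}\label{eq:fsum}
\sum_{i\in\cI_\delta}f_i<\infty .
\end{equation}
Only split triples contribute to
$\overline{\mathbf G}_i\bar{\bm\psi}-\bar{\bm\psi}$, so this vector has norm at
most $Cf_i$. By Lemma~\ref{lem:diss} and the triangle inequality,
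\[
\norm{\overline{\mathbf G}_i\bm\lambda_i-\bar{\bm\psi}}_{i+1}
\le\norm{\bm\lambda_i-\bar{\bm\psi}}_i+Cf_i .
\]
Square this inequality, noting that all its terms are bounded. Then apply
\eqref{eq:nu}, and \eqref{eq:locid} with $\bm y=\bar{\bm h}_k$. For
$W_i:=\norm{\bm\psi_i-\bar{\bm\psi}}_i^2$ we obtain
\begin{equation}\label{eq:trap}
W_{i+1}\le W_i+s_i+\nu_i(\bar{\bm\psi}),
\end{equation}
where
\[
s_i:=C(f_i+\norm{\bm e_i})+\sum_k\big([-g^1_{k,i}(\bar{\bm h}_k)]_+
+[-g^2_{k,i}(\bar{\bm h}_k)]_+\big).
\]
By \eqref{eq:localfejer} and \eqref{eq:fsum}, $\sum_{i\in\cI_\delta}s_i<\infty$.

\emph{Step 4: trapping.} Let $0<\varepsilon<c\delta^2$. Since $\bar{\bm\psi}$
is an accumulation point, \eqref{eq:series} allows us to choose $n$ with
\[
W_n<\frac\varepsilon3,\qquad
\sum_{i\in\cI_\delta,\,i\ge n}s_i<\frac\varepsilon3,\qquad
\sup_{t\ge n}\Big|\sum_{i=n}^t\nu_i(\bar{\bm\psi})\Big|<\frac\varepsilon3 .
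\]
If $W_n,\dots,W_t<\varepsilon$, then $n,\dots,t\in\cI_\delta$, and summing
\eqref{eq:trap} gives $W_{t+1}<\varepsilon$. By induction, $W_t<\varepsilon$
for all $t\ge n$. Hence $\bm\psi_i\to\bar{\bm\psi}$.

\emph{Step 5: agreement.} The set $\cI_\delta$ now contains all large $i$, so
$\sum_if_i<\infty$. If $\bar{\bm\psi}\notin\cC$, then for some $m$ the set
$\cB=\{k:\bar h_k^{(m)}=\bar h_1^{(m)}\}$ is a cut. Its flow in coordinate $m$
is at most $f_i$, which contradicts Assumption~\ref{ass:net}(iii).

\subsubsection{Proof of Theorem~\ref{thm:main}(iv)}
The first claim follows from part (iii) and \eqref{eq:reg}. If $(Z_i)$ is
separated or recurrent, then $d(\hat{\bm h},Z_i)\to0$ implies, by
Definition~\ref{def:sets}, that $\hat{\bm h}\in Z_i$ for all large $i$.

Let $\bm u\in\Upsilon^\circ$ be the average of the centers of the balls of the
substeps that satisfy (T1), or any point of $\Upsilon^\circ$ if there are none.
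Each center lies in every target set for large $i$. By convexity, every such
substep therefore satisfies (T1) with center $\bm u$ and a smaller radius.

Fix $t\in(0,1)$ and put $\bm x_t:=(1-t)\hat{\bm h}+t\bm u$. Under (T3) or (T4),
$\bm x_t\in Z_i$ for large $i$ by convexity. Under (T1), the points
$\bm p_i:=\mathsf P_{Z_i}\hat{\bm h}$ tend to $\hat{\bm h}$, so for large $i$
\[
\bm x_t=(1-t)\bm p_i+t\Big(\bm u+\frac{1-t}t(\hat{\bm h}-\bm p_i)\Big)\in Z_i .
\]
Thus $\bm x_t\in\Upsilon^\circ$. Letting $t\to0$ gives $\hat{\bm h}\in\Upsilon$.

\subsubsection{Proof of Theorem~\ref{thm:main}(v)}
We show that the squared distances follow a scalar instance of
\eqref{eq:scheme}. With $\mathbf G_i$ as in Lemma~\ref{lem:pi}, define
\[
\lambda'_{k,i}:=\norm{\bm\lambda_{k,i}-\bm x}^2,\qquad
\eta'_{k,i}:=2\ip{\bm\eta_{k,i}}{(\overline{\mathbf G}_i\bm\lambda_i)_k-\bm x},
\qquad\bm\psi'_{i+1}:=\mathbf G_i\bm\lambda'_i+\beta_i\bm\eta'_i ,
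\]
and $\bm\psi'_0:=\bm\lambda'_0$. The ratio
$(1+\norm{\bm\lambda_i})^2/(1+\norm{\bm\lambda'_i})$ is bounded by a
deterministic constant, so $\bm\eta'_i$ satisfies
Assumption~\ref{ass:scheme}(iii) relative to $\bm\lambda'_i$. Moreover,
\[
\norm{\bm h_{k,i+1}-\bm x}^2-\psi'_{k,i+1}=\beta_i^2\norm{\bm\eta_{k,i}}^2
-\sum_l[\mathbf G_i]_{kl}
\norm{\bm\lambda_{l,i}-(\overline{\mathbf G}_i\bm\lambda_i)_k}^2 .
\]
The last sum is a variance, so it is at most
$\sum_l[\mathbf G_i]_{kl}\norm{\bm\lambda_{l,i}-\bm\lambda_{k,i}}^2
\le D_i(\bm\lambda_i)$. By Lemma~\ref{lem:noise} and \eqref{eq:budget}, the
left side is absolutely summable a.s. With \eqref{eq:locid} and
\eqref{eq:budget}, it follows that $\bm e'_i:=\bm\lambda'_i-\bm\psi'_i$ is
absolutely summable a.s. The primed sequences thus follow \eqref{eq:scheme}
with $M=1$, zero costs and identity operators. All their substeps satisfy
(T1), and part (iii) gives the claim.\hfill$\square$

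\subsection{Proof of Proposition~\ref{prop:fail}}\label{apx:fail}
Here and in Section~\ref{apx:exact}, \emph{giving the set $Z$} to agent $k$ at
time $i$ means taking $\Theta_{k,i}=d(\cdot,Z)$, $\mu_{k,i}=1$,
$\mathsf T_{k,i}=\mathsf I$ and $\bm e_{k,i}=\bm0$. Then
$\bm\lambda_{k,i}=\mathsf P_Z\bm h_{k,i}$. If all the sets given contain $S$,
the result is an $S$-instance. There is no noise unless stated otherwise. The
scheme commutes with rigid motions of $\R^M$, so we may choose coordinates
freely.

Write $\R^M=\R^{M-2}\times\R^2$ with $S=S'\times\{\bm0\}$. Choose times $n_j$,
$j\ge1$, such that $n_{j+1}>n_j+2^{j+1}$ and $\beta_i\le4^{-j}$ for all
$i\ge n_j$. On the interval $[n_j,n_j+2^{j+1}]$, let the angle $\phi_i$ rise
from $0$ to $\pi/2$ in $2^j$ equal steps and return to $0$ in $2^j$ equal
steps. Let $\phi_i=0$ at all other times. Put $r_0:=1$ and
\[
r_i:=\begin{cases}
r_{i-1},&\text{if }\phi_i=\phi_{i-1}=0,\\
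r_{i-1}(1-\beta_{i-1})\cos(\phi_i-\phi_{i-1}),&\text{otherwise.}
\end{cases}
\]
The $j$th interval contributes $2^{j+1}$ factors, each in
$[1-3\cdot4^{-j},1]$. Since $\sum_j2^{j+1}4^{-j}<\infty$, the radii decrease to
a limit $r_\infty>0$.

Define planar points $\bm p_{1,i}:=r_i(\cos\phi_i,\sin\phi_i)$, and
$\bm p_{k,i}:=(r_i,0)$ for $k\ge2$. Fix $\bm u\in S'$ and start all agents at
$(\bm u,(1,0))$. At time $i$, give agent $k$ the set
$S'\times[\bm0,\bm p_{k,i}]$, where $[\bm0,\bm p]$ denotes a segment. These
sets contain $S$, and $\Upsilon_i=S$ whenever $\phi_i\ne0$. So
$\Upsilon^\star=\Upsilon=S$.

We claim that $\bm\lambda_{k,i}=(\bm u,\bm p_{k,i})$ for all $k$ and $i$. This
holds for $i=0$. If it holds at time $i-1$, then $\bm h_{k,i}=(\bm u,\bm q)$
with $\bm q=\sum_l[\mathbf G_{i-1}]_{kl}\,\bm p_{l,i-1}$. If
$\phi_i=\phi_{i-1}=0$, then $\bm q=\bm p_{k,i}$. Otherwise, since all the
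points lie in the closed first quadrant,
\[
\ip{\bm q}{\bm p_{k,i}}\ge(1-\beta_{i-1})\ip{\bm p_{k,i-1}}{\bm p_{k,i}}
\ge(1-\beta_{i-1})r_{i-1}r_i\cos(\phi_i-\phi_{i-1})=\norm{\bm p_{k,i}}^2 .
\]
In both cases the projection of $\bm q$ onto $[\bm0,\bm p_{k,i}]$ is
$\bm p_{k,i}$, which proves the claim.

Finally, $\norm{\bm h_{k,i+1}-\bm\lambda_{k,i}}\le2\beta_i\to0$. The planar
part of $\bm h_{2,i}$ therefore tends to $(r_\infty,0)$, while that of
$\bm h_{1,i}$ accumulates at both $(r_\infty,0)$ and
$(0,r_\infty)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact}}\label{apx:exact}

\subsubsection{Sufficiency}
Conditions (a) and (b) give Assumption~\ref{ass:net}. By
Remark~\ref{rem:tame}, condition (c) makes all substeps tame, so
Theorem~\ref{thm:main}(iii) applies. If $S$ has an interior point,
Theorem~\ref{thm:main}(iv) gives $\hat{\bm h}\in\Upsilon$.

Suppose that $S$ is a hyperplane, say $S=\{x^{(1)}=0\}$. A closed convex set
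containing $S$ has the form $\{x^{(1)}\in I\}$ for an interval $I\ni0$. By
Theorem~\ref{thm:main}(iv), $d(\hat{\bm h},Z_i)\to0$ for every substep. So for
$\bm u\in S$ and $t\in(0,1)$, the point $(1-t)\hat{\bm h}+t\bm u$ lies in $Z_i$
for all large $i$. Letting $t\to0$ gives $\hat{\bm h}\in\Upsilon$.

\subsubsection{Necessity in part (i)}
Assume that the agents converge a.s.\ to a common point in every $S$-instance.

\emph{Conditions (a) and (c).} Start all agents at $\bm0$ and always give them
$\R^M$. Let $\bm\eta_{k,i}=\varsigma_i\bm n$ for all $k$, where $\bm n$ is a
unit vector and the $\varsigma_i$ are independent fair signs. Then
$\bm h_{k,i+1}=\sum_{j\le i}\beta_j\varsigma_j\bm n$. By Kolmogorov's
three-series theorem, a.s.\ convergence forces (a). In particular
$\beta_i\to0$, and Proposition~\ref{prop:fail} gives (c).

For (b), choose coordinates in which $S\subset H:=\{x^{(1)}\le0\}$. This is
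possible because $S\ne\R^M$. Start all agents at $(1,0,\dots,0)$. We
\emph{reset} an agent by giving it $H$, and give it $\R^M$ at all other times.
The first coordinates of the estimates form a vector $\bm a_i\in[0,1]^N$. At
time $i$, the entries of the agents being reset are set to zero, and the
resulting vector is multiplied by $\mathbf G_i$.

\emph{Infinite flows.} Suppose that $\sum_{i\ge n}F_i(\cB)<1/2$ for some cut
$\cB$ and some $n$. Reset all agents outside $\cB$ at every time $i\ge n$.
Their entries satisfy $a_{l,i+1}\le\beta_i\to0$. On the other hand,
$\bm a_n=\bm1$ and
$\min_{k\in\cB}a_{k,i+1}\ge\min_{k\in\cB}a_{k,i}-F_i(\cB)$. So the entries in
$\cB$ stay above $1/2$, a contradiction.

\emph{Approximate reciprocity.} Let $\bm\iota_k$ be the $k$th unit vector of
$\R^N$. A single reset of agent $k$ at time $n$ gives
$\bm a_{t+1}=\bm1-\mathbf G_t\cdots\mathbf G_n\bm\iota_k$. By assumption this
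tends to a multiple of $\bm1$, for every $k$ and $n$. Hence
$\mathbf G_t\cdots\mathbf G_n\to\bm1\bm\pi_n^T$ as $t\to\infty$, for
probability vectors $\bm\pi_n$ that satisfy
$\bm\pi_{n+1}^T\mathbf G_n=\bm\pi_n^T$.

Suppose that $\liminf_n\pi_{k,n}=0$ for some $k$. We can then choose
$n_1<n_2<\cdots$ recursively so that $\pi_{k,n_j}<2^{-j-1}$ and all entries of
$\mathbf G_{n_{j+1}-1}\cdots\mathbf G_{n_j}\bm\iota_k$ are at most $2^{-j-1}$.
Reset agent $k$ at the times $n_j$. Just after the $j$th reset, the vector is
entrywise at least $(\min_la_{l,n_j})(\bm1-\bm\iota_k)$. Therefore
\[
\min_la_{l,n_{j+1}}\ge(1-2^{-j-1})\min_la_{l,n_j}.
\]
Since $\bm a_{n_1}=\bm1$, we get $a_{k,n_j}\ge1/2$ for all $j$. But
$a_{k,n_j+1}\le\beta_{n_j}\to0$, so agent $k$ does not converge. This
contradiction shows that $\liminf_n\pi_{k,n}>0$ for every $k$, and
Lemma~\ref{lem:pi} gives \eqref{eq:recip}.

\subsubsection{Necessity in part (ii)}
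By part (i), it remains to exclude the case in which $\dim S=M-1$ and $S$ is a
proper subset of its affine hull. Then $M\ge2$, and in suitable coordinates
$S\subset E:=\{x^{(1)}\le0,\ x^{(2)}=0\}$. Put $\theta_i:=2^{-i-1}$, start all
agents at $(1,0,\dots,0)$, and give all of them the half-space
\[
Z_i:=\{\bm x:(-1)^ix^{(2)}\ge x^{(1)}\tan\theta_i\}\supset E .
\]
Letting $i\to\infty$ through even and odd values shows that $\Upsilon=E$. The
estimates of the agents remain equal and stay in the plane of the first two
coordinates. By induction, $\bm h_{k,i+1}$ has polar angle $(-1)^i\theta_i$ and
norm $\cos\theta_0\prod_{j=1}^i\cos(\theta_{j-1}+\theta_j)$. The product has a
positive limit, so the agents converge to a point with $x^{(1)}>0$. This point
is not in $\Upsilon$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sets}}\label{apx:sets}
In case (i), $(d(\bm x,Z_i))$ takes finitely many values or is nondecreasing.
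Its nonzero terms, if there are any, therefore have a minimum.

For (ii), fix $\bm q\in\mathbb Q^M$ and a rational $r>0$, and put
$X_i:=d(\bm q,Z_i)$. On the path space of $(X_i)$, let
$E_L:=\{X_0,\dots,X_L\le2r\}$ and $E_\infty:=\bigcap_LE_L$. Let $\mathcal J$ be
the $\sigma$-field of shift-invariant events. By Birkhoff's ergodic theorem,
the set $\{i:X_i,\dots,X_{i+L}\le2r\}$ has density $\Prob(E_L\mid\mathcal J)$
a.s. As $L\to\infty$, this tends a.s.\ to $\Prob(E_\infty\mid\mathcal J)$. The
event $E_\infty$ is contained in its preimage under the shift and has the same
probability, so it is invariant up to a null set. The limit is therefore the
indicator of $E_\infty$.

Fix a sample path on which this holds for all the countably many pairs
$(\bm q,r)$. Let $\bm x\notin Z_n$ for some $n$. Choose a rational $r>0$ with
$3r<d(\bm x,Z_n)$, and a rational $\bm q$ with $\norm{\bm q-\bm x}<r$. Then
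$X_n>2r$, so the limit above is zero. Since $d(\bm x,Z_j)\le r$ implies
$X_j\le2r$, condition \eqref{eq:rec} holds with $\delta=r$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:ota}}\label{apx:ota}
The random phases remove all cross terms from $\E[|q_k|^2\mid\cF_i]$. Hence
\[
\E[\hat v'_{k,i}\mid\cF_i]=\sum_{l\ne k}P_{l,i}\kappa_{lk,i},\qquad
\E[\hat{\bm v}_{k,i}\mid\cF_i]=\sum_{l\ne k}P_{l,i}\kappa_{lk,i}\bm\lambda_{l,i}.
\]
The conditional variances are uniformly bounded, because the inputs, the powers
and the fourth moments are. So \eqref{eq:ota} has the form \eqref{eq:cons},
with an error that satisfies Assumption~\ref{ass:scheme}(iii). In every
coordinate, $[\mathbf A_i]_{kl}=\gamma_{k,i}P_{l,i}\kappa_{lk,i}$ for $l\ne k$,
and the diagonal makes the row sums equal to one. This matrix is stochastic by
Assumption~\ref{ass:ota}(iii). By Assumption~\ref{ass:ota}(ii) and (iii), both
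$F_i(\cB)$ and $F_i(\cB^c)$ lie between two fixed positive multiples of
$\beta_i\sum_{k\in\cB,\,l\notin\cB}\kappa_{lk,i}$. This gives \eqref{eq:recip}
and the stated equivalence.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:app}}\label{apx:app}
Assumption~\ref{ass:prob} holds because $\bm h^\star\in\Upsilon^\star$. All
substeps are of projection type by Remark~\ref{rem:tame}. By
Lemma~\ref{lem:sets}, the first substep of each agent satisfies (T4) a.s., and
the second satisfies (T3). Theorem~\ref{thm:main}(iii) and (iv) give (i).

For (ii), let $\bm x\ne\bm h^\star$. There are an agent $k$, a sign $\varsigma$
and a number $a>0$ such that
$\varsigma\bm\vartheta_{k,0}^T(\bm x-\bm h^\star)>a$ with positive probability.
Independently, $\varsigma n_{k,0}<a-\epsilon_k$ with positive probability. When
both occur, $\bm x\notin Q_{k,0}$. So there is a rational $r>0$ with
$\Prob(d(\bm x,Q_{k,0})>2r)>0$. For a rational $\bm q$ with
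$\norm{\bm q-\bm x}<r$, we then have
\begin{equation}\label{eq:reject}
\Prob\big(d(\bm q,Q_{k,0})>r\big)>0 .
\end{equation}
Only countably many triples $(k,\bm q,r)$ with rational $\bm q$ and $r$ satisfy
\eqref{eq:reject}. By ergodicity, a.s.\ each of them has $d(\bm q,Q_{k,i})>r$
for infinitely many $i$. On that event, every $\bm x\ne\bm h^\star$ lies
outside $\Upsilon_i$ for infinitely many $i$. Hence
$\Upsilon=\{\bm h^\star\}$, and (i) completes the proof.\hfill$\square$

\end{document}
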